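\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Hardness of gate set conversion via one qubit per vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product formulas simulate a Hamiltonian by a sequence of Pauli rotations. When their order is free, a compiler can choose it so as to save gates. Trenkwalder, Scerri, O'Brien and Dunjko formalized this task as gate set conversion and showed that it is $\mathsf{NP}$-hard. Their reduction relies on a greedy algorithm that labels the vertices of a graph without creating unwanted edges. We show that no labelling algorithm is needed. If each vertex has its own qubit, the instance can be written in one line, and its solutions within the gate budget are exactly the Hamiltonian paths of the graph. The proof applies to the same restricted decision problem as the original, and its mapping gates act on at most two qubits. An explicit change of labels also recovers the logarithmic qubit count of the original reduction.
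\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulating quantum dynamics is among the main intended uses of a quantum computer, and its cost depends on how the simulation is compiled. For a Hamiltonian written as a sum of Pauli strings $P_j$ and a short time $\tau$, the first-order product formula~\cite{lloyd} reads
\begin{equation}
\exp\Big(-i\tau\sum_j\alpha_jP_j\Big)\approx\prod_j\exp(-i\tau\alpha_jP_j).
\end{equation}
Each factor is implemented by using Clifford gates to turn $P_j$ into an operator that the hardware supports. The number of gates spent between two factors depends on their order, which has led to compilers modelled on the travelling salesperson problem~\cite{gui,schmitz}.

Trenkwalder et al.~\cite{tsod} introduced the gate set conversion problem (GSC) to describe this task. They showed that it is $\mathsf{NP}$-hard, already in a restricted decision version (GSCD) that involves only Hadamard gates. Their proof reduces Hamiltonian path to a version with a prescribed starting vertex, and then assigns bit strings to the vertices one at a time, discarding every string that would create a spurious edge. The discarded strings are counted to bound the running time and the number of qubits, and the two directions of the reduction are verified separately.

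Several related hardness results are known. Amy, Azimzadeh and Mosca~\cite{amy} treat parity networks with a fixed target qubit through the Hamming salesman problem~\cite{ekp}. J{\o}rgensen~\cite{jorgensen}, building on work of Li and Guan, treats Clifford synthesis through Hamiltonian paths in grid graphs~\cite{ips} embedded in a hypercube. Hardness of GSC can also be obtained from such hypercube problems, but the work then lies in proving them hard. Fujii~\cite{fujii} shows that mapping one Pauli string to another with a bounded number of given CNOT circuits is $\mathsf{NP}$-complete. This is a case of GSC with a single target, so it involves no choice of order and does not cover GSCD.

Here, we give a short proof that GSC and GSCD are $\mathsf{NP}$-hard, assuming only the hardness of Hamiltonian path in general graphs. From Ref.~\cite{tsod} we keep the plan: vertices become targets, edges become mapping gates, the native gate serves as a start joined to every vertex, and the budget allows no wasted step. The simplification is to give each vertex its own qubit. A mapping gate then acts on the two endpoints of its edge and on nothing else, so spurious edges cannot arise. In graph-theoretic terms, this is the most elementary case of the use of Sidon sets to realize a graph as an induced subgraph of a Cayley graph, as studied by Babai and S\'os~\cite{babaisos}.

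We recall the problem in Sec.~\ref{sec:gsc} and give the complete proof, followed by two corollaries, in Sec.~\ref{sec:complexity}. The scope of the result is discussed in Sec.~\ref{sec:discussion}.

\section{Gate set conversion}
\label{sec:gsc}

An instance on $Q$ qubits consists of three explicitly listed sets: a \textit{target} set $T$ and a \textit{native} set $N$ of Pauli strings, and a set $M$ of \textit{mapping} gates. Mapping gates are applied one after another, each conjugating all remaining targets, and a target is removed once it is native. To express this in a formula, we associate with a sequence $(m_1,\dots,m_k)$ the prefix products
\begin{equation}
p_0=I,\qquad p_j=m_1\cdots m_j\quad(1\le j\le k).
\end{equation}
The sequence \textit{resolves} $T$ if for every $t\in T$ there is a $j\in\{0,\dots,k\}$ with $p_j^\dagger t\,p_j\in N$.

\begin{definition}[Gate Set Conversion Problem (GSC)~\cite{tsod}]
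On input $(T,N,M)$, output a sequence of gates from $M$ that resolves $T$ and has minimum length.
\end{definition}

\section{Computational complexity}
\label{sec:complexity}

The reduction connects the following two problems, where $H$ denotes the Hadamard gate.

\begin{itemize}
\item \textsf{Hamiltonian path problem (HP)}:

Can the vertices of a given simple undirected graph be ordered so that consecutive vertices are adjacent? This problem is $\mathsf{NP}$-complete~\cite{karp,gj}.

\item \textsf{Gate set conversion decision problem (GSCD)}~\cite{tsod}:

The input consists of $T\subseteq\{X,Z\}^{\otimes Q}$, $N=\{Z^{\otimes Q}\}$ and $M\subseteq\{I,H\}^{\otimes Q}$. Does some sequence of $|T|-1$ gates from $M$ resolve $T$?\footnote{The budget is one gate per target, except for the target $Z^{\otimes Q}$, which is native from the outset. If $T$ and $N$ are normalized to be disjoint, this target is deleted and the budget reads $|T|$. The proof works for both conventions.}
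\end{itemize}

\begin{theorem}
\label{thm:main}
GSC and GSCD are $\mathsf{NP}$-hard, even if every mapping gate acts on at most two qubits.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be an instance of HP with $V=\{1,\dots,n\}$. Take $Q=n$ and let $h_v$ be the Hadamard gate on qubit $v$. Since they act on different sets of qubits,
\begin{equation}
\label{eq:distinct}
\text{the gates } I,\quad h_v\ \ (v\in V),\quad h_uh_v\ \ (u<v)\quad\text{are pairwise distinct.}
\end{equation}
With $z=Z^{\otimes Q}$ and $N=\{z\}$, we construct in polynomial time
\begin{equation}
\label{eq:instance}
T=\{z\}\cup\{h_vzh_v: v\in V\},\qquad
M=\{h_v: v\in V\}\cup\{h_uh_v: uv\in E\}.
\end{equation}

The gates $g\in\{I,H\}^{\otimes Q}$ form an abelian group with $g^\dagger=g=g^{-1}$, and $gzg$ has an $X$ where $g$ has an $H$, and a $Z$ elsewhere. Hence $|T|-1=n$, and a prefix product $p_j$ maps the target $h_vzh_v$ to $z$ if and only if $p_j=h_v$. A sequence in this group therefore resolves $T$ if and only if all of $h_1,\dots,h_n$ occur among its prefix products.

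By~\eqref{eq:distinct}, this takes at least $n$ gates, and with $n$ gates it means that $p_j=h_{v_j}$ for some ordering $v_1,\dots,v_n$ of $V$. As $m_j=p_{j-1}p_j$, the resolving sequences of length $n$ are exactly the sequences
\begin{equation}
\big(h_{v_1},\ h_{v_1}h_{v_2},\ h_{v_2}h_{v_3},\ \dots,\ h_{v_{n-1}}h_{v_n}\big).
\end{equation}
The first entry always lies in $M$. By~\eqref{eq:distinct}, the entry $h_{v_{j-1}}h_{v_j}$ lies in $M$ if and only if $v_{j-1}v_j\in E$. Thus $G$ has a Hamiltonian path if and only if~\eqref{eq:instance} is a YES instance of GSCD, which holds if and only if the optimal length for GSC is $n$.
\end{proof}

The GSC instance~\eqref{eq:instance} always has a solution, namely $(h_1,h_1,\dots,h_n,h_n)$, so it is the minimization that is hard. The completeness statement of Ref.~\cite{tsod} follows as it does there.

\begin{corollary}
\label{cor:complete}
GSCD is $\mathsf{NP}$-complete.
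\end{corollary}

\begin{proof}
A resolving sequence of $|T|-1$ gates is a witness. Applying it to all targets takes $O(Q|T|^2)$ operations on single letters, so GSCD lies in $\mathsf{NP}$. Hardness is Theorem~\ref{thm:main}.
\end{proof}

The appendix of Ref.~\cite{tsod} also observes that about $3\log_2 n$ qubits suffice when the mapping gates may act on any number of qubits. This bound is not needed for the theorem, but it too can be obtained without a greedy algorithm. We use the classical Sidon set $\{(a,a^3)\}$, which underlies the double-error-correcting BCH codes~\cite{bch,lindstrom}.

\begin{corollary}
\label{cor:log}
GSC and GSCD are $\mathsf{NP}$-hard on instances with $Q=2\lceil\log_2|T|\rceil$ qubits.
\end{corollary}

\begin{proof}
The reduction is correct for any $h_1,\dots,h_n\in\{I,H\}^{\otimes Q}$ that satisfy~\eqref{eq:distinct}. Let $q=\lceil\log_2(n+1)\rceil$. Since $2^q\le 2n$, we can construct the field $\mathbb{F}_{2^q}$ in time polynomial in $n$, finding an irreducible polynomial by trial division. Choose distinct field elements $a_0=0,a_1,\dots,a_n$. Write $(a_v,a_v^3)$ as a string of $Q=2q$ bits in a basis over $\mathbb{F}_2$, and let $h_v$ have $H$ at the ones and $I$ at the zeros. Then $h_0=I$, and multiplying gates corresponds to adding strings.

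For $0\le u<v\le n$, the gate $h_uh_v$ has the string $(s,c)=(a_u+a_v,\,a_u^3+a_v^3)$. Here $s\neq0$, so $h_uh_v\neq I$. Moreover, $a_ua_v=s^2+c/s$, so $a_u$ and $a_v$ are the two roots of $x^2+sx+(s^2+c/s)$. The gate $h_uh_v$ thus determines $\{u,v\}$. Since $u=0$ is included, this is~\eqref{eq:distinct}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have recovered the hardness theorem of Ref.~\cite{tsod} with the same target, native and mapping alphabets and the same gate budget. All that the reduction asks of the labels is condition~\eqref{eq:distinct}, and with one qubit per vertex this condition holds by inspection. Saving qubits is a separate matter, settled by Corollary~\ref{cor:log} to within a factor of two, because $T\subseteq\{X,Z\}^{\otimes Q}$ forces $Q\ge\lceil\log_2|T|\rceil$.

The instance~\eqref{eq:instance} also isolates the role of the order: each target can be made native with at most one gate, so only the choice of order is difficult. GSC has a second, unrelated source of hardness, of the kind studied in Ref.~\cite{fujii}. Take $T=\{X^{\otimes 3r}\}$ and $N=\{Z^{\otimes 3r}\}$, and for each member of a given family of triples of qubits, include the gate that applies $H$ to that triple. Every qubit must receive an odd number of Hadamard gates, so $r$ mapping gates suffice exactly when $r$ of the triples partition the qubits. Deciding this is $\mathsf{NP}$-complete~\cite{gj}. This is the argument of Berlekamp, McEliece and van Tilborg~\cite{bmt} for decoding linear codes. It shows that GSC is hard, but gives no information about ordering or about GSCD.

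As in Ref.~\cite{tsod}, the mapping gate set is part of the input throughout. We make no claim about the fixed nearest-neighbor gate set $\{H,S,\mathrm{CNOT},\mathrm{SWAP}\}$ used in the numerical experiments of that work.

\end{document}
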